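# Dynamic Reallocation without Migration

Claude

*Autonomous unpublished manuscript*

## Keywords

Online problems, scheduling, reallocation, migration, resource augmentation

## Abstract

Unit tasks with time windows are inserted and deleted, and the instance always fits on $p$ processors even when every task is stretched to length $\gamma$. We ask how large $\gamma$ must be if a task may change its time slot arbitrarily often but may never change its processor. For arbitrary windows the answer is exactly $\gamma=p$, at which point all the tasks fit on one processor. No finite number of spare processors lowers this threshold.

If the window lengths lie in a known range of ratio $\Delta\ge16$, then with $\lambda=\log\log\Delta$ the threshold on $p$ processors lies between $\Omega(\min(p,\lambda^2/\log\lambda))$ and $O(\min(p,\lambda^2))$. If all windows have the same length, $\gamma=3$ suffices for every $p$.

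## 1 Introduction

A reservation can be disturbed in two ways: it can be given another time, or it can be handed to another server. The second is often much worse. A patient may accept a later appointment but not a different doctor, and a computation may already have its data on one machine.

Slack is known to make rescheduling cheap. The multi-processor allocators of Bender et al. (2013) [2] and Lim et al. (2015) [7] need only a constant amount of it, but both move tasks between processors. We ask whether a larger constant would make those moves unnecessary. It would not, although the slack required grows extremely slowly with the variety of window lengths.

## 2 The migration-free reallocation problem

Each operation inserts or deletes a unit task with a time window. After every operation, the allocator must place each task in a unit slot within its window, with no overlap on any processor. Moving an existing task is a *reallocation*, and moving it to another processor is a *migration*.

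We are promised that after every operation the tasks would fit on $p$ processors even with length $\gamma\ge1$. The allocator has $P\ge p$ processors, the basic case being $P=p$. Its total advantage is the **surplus**
$$\kappa=\gamma P/p .$$
We want to know when migrations can be avoided entirely. Our lower bounds allow unlimited reallocations within each processor.

## 3 Main results

For arbitrary windows, a migration-free allocator exists iff $\gamma\ge p$, whatever $P$ is (Theorem 13). Below this threshold even a randomized allocator must migrate at a positive rate (Theorem 15). In particular, the guarantee of one migration per operation in [2] cannot be improved to zero for all $p$ by any constant underallocation. The migration lower bound in [2] applies only to instances without slack.

Now suppose that the window lengths lie in a known range of ratio $\Delta\ge16$. Then surplus
$$O\big((\log\log\Delta)^2\big)$$
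gives a migration-free allocator with $O(\log^*n)$ reallocations per operation, where $n$ is the number of tasks (Theorem 17). Provided that $\gamma\le p/4$, surplus
$$\Omega\big((\log\log\Delta)^2/\log\log\log\Delta\big)$$
is necessary (Theorem 14). We do not close the triply logarithmic gap. Both bounds also hold for arbitrary windows with $n/p$ in place of $\Delta$, if $n$ is a known bound on the number of tasks present.

For fixed-length windows and $P=p$, the threshold lies between $p/\lceil p/2\rceil$ and $\min(p,3)$.

## 4 Related work

### 4.1 Reallocation of unit tasks

Bender et al. (2013) [2] introduced the problem for integer windows. At a large constant underallocation they make $O(\log^*n)$ reallocations and at most one migration per operation. They spread the tasks of each aligned window over the processors in round-robin order, and migrate only to repair that order after a deletion. Hence deletions are essential to our variable-window lower bounds.

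Lim et al. (2015) [7] allowed real windows and gave an efficient single-processor allocator FA for a fixed window length. Their reduction from $p$ processors to one reassigns processors freely. Their multi-processor lower bound needs $\gamma<1+\frac1{4p-1}$. Their Reallocation Requirement theorem shows that no underallocation removes the need to change *time slots*, by accumulating density in nested windows. Our question is its counterpart for *processors*.

### 4.2 Migration of preempted jobs

Migration has been studied extensively for preemptive jobs that are never deleted. Offline, Kalyanasundaram and Pruhs (2001) [6] eliminated it using $O(p)$ processors, and Megow and Zondervan (2026) [8] obtained the tight bound $2p-1$.

When jobs are revealed at their release times, Chen et al. (2016) [4] showed that no function of $p$ bounds the number of processors needed. Our constructions share with theirs the scheme of recursing into much smaller windows. In that model, however, a constant speedup removes the difficulty, as shown by Chan et al. (2005) [3]. In ours it does not.

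### 4.3 Temporary tasks

Azar et al. (1994) [1] showed that departures make online load balancing much harder when each task is restricted to certain machines. We borrow the device of deleting the tasks that landed in unwanted places, although here every task may use every processor. Our variable-window allocator uses the binary decomposition behind Fenwick's tree (1994) [5], applied to the logarithms of the window lengths.

## 5 Summary

For fixed-length windows it is enough to choose the processor with the fewest overlapping windows. We analyze this rule in Section 7.

For variable-length windows, the adversary learns to fill most of an interval with tasks that avoid a given set of processors. One further processor can hold only part of these tasks, so the adversary deletes that part and refills the holes using much smaller windows. Eventually every processor is avoided, which is impossible.

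This multiplies the number of window scales by a constant for each processor eliminated. To economize, the adversary first loads a processor almost to a target level. That processor must then either reach the target or accept very little more. Many processors can therefore be eliminated before the holes need refilling, and this is the source of the square.

On the other side, a new task cannot avoid every processor that is crowded in some interval around its window, since there are about $\log\Delta$ relevant scales. Our allocator inspects only $O(\log\log\Delta)$ of them, chosen so that the load at any scale is a sum of $O(\log\log\Delta)$ controlled parts.

## 6 Definitions

### 6.1 General symbolic notation

Logarithms have base $2$, and $[a..b]$ denotes the integers from $a$ to $b$. We write $[a,b]x$ for $[ax,bx]$, and $\operatorname{span}(X)$ for the length of an interval $X$. Two intervals **overlap** iff their interiors meet.

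An interval is **aligned** iff it equals $[a,a+1]2^k$ for integers $a,k$. As in [7], $\operatorname{align}(w)$ is a largest aligned interval within $w$. Its length exceeds $\operatorname{span}(w)/4$.

### 6.2 Reallocation problem terminology

An **instance** is a finite set of tasks with windows. It is **$\gamma$-underallocated** iff it can be scheduled on $p$ processors with all tasks of length $\gamma$. In that case an interval of length $x$ contains at most $px/\gamma$ of its windows. An operation sequence starts from the empty instance, and is $\gamma$-underallocated iff the instance is so after every operation.

An **allocator** is an online algorithm that maintains a valid schedule of the unit tasks on $P$ processors for every such sequence. It is deterministic unless we say otherwise, and **migration-free** iff it never migrates a task.

An allocator **for ratio $\Delta$** is given a number $c$ in advance, and need only handle window lengths in $[c,c\Delta]$.

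## 7 Fixed window length

In this section $P=p$. We first give a condition for tasks to fit on one processor, then a lower bound, and then the allocator.

### 7.1 Preliminaries

**Theorem 1 (Spacing).** Take an integer $N\ge1$ and a real $\sigma>0$. Suppose that task $j$ has a window containing $[r_j,r_j+N\sigma]$, where $r_1\le r_2\le\cdots$, and that $r_{j+N}\ge r_j+N\sigma$ whenever both are defined. Then the tasks fit on one processor with length $\sigma$.

*Proof.* Start task $j$ at $t_j=\max_{i\le j}(r_i+(j-i)\sigma)$. Then $t_j\ge r_j$ and $t_{j+1}\ge t_j+\sigma$. For $i\le j$ we have
$$r_j\ge r_i+\lfloor (j-i)/N\rfloor N\sigma\ge r_i+(j-i-N+1)\sigma .$$
Hence $t_j+\sigma\le r_j+N\sigma$. ⋄

*Remark.* This is the leftmost schedule, used in the same way in the multi-processor reduction of [7].

### 7.2 Lower bound

**Theorem 2 (Fixed-Window Lower Bound).** If $1\le\gamma<p/\lceil p/2\rceil$, there is no migration-free allocator for ratio $1$.

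*Proof.* Let $q=\lceil p/2\rceil$, and split the processors into sets $A,B$ of size at most $q$. Take an integer $N\ge p/(p-q\gamma)$.

At step $j=0,1,\ldots$, insert $pN$ tasks with window $[j,j+N]\gamma$. At most $qN\gamma\le pN-p$ of them go to $B$. Keep $p$ that went to $A$, and delete the rest of the new tasks.

The sequence is $\gamma$-underallocated, since the tasks kept at each earlier step $i$ fit in $[i,i+1]\gamma$. After $M$ steps, $A$ holds $pM$ tasks within $[0,M+N]\gamma$. Thus $pM\le q\gamma(M+N)$, which fails for large $M$. ⋄

### 7.3 Migration-free fixed-window allocator

We use the following result of [7] (FA's properties). On one processor with fixed-length windows, suppose the tasks always fit with length $1+\varepsilon$. Then FA makes $O(\frac1\varepsilon\log\frac1\varepsilon)$ reallocations per insertion as $\varepsilon\to0$, and none per deletion.

**Algorithm 3 (FD).**

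- **Insert(task $t$, window $w$):**
  - Choose a processor with the fewest tasks whose windows overlap $w$.
  - Insert $t$ into that processor's own allocator.
- **Delete(task $t$):**
  - Delete $t$ from its processor's allocator.

**Theorem 4 (FD's properties).** Suppose that all windows have length $c$ and the sequence is $3(1+\varepsilon)$-underallocated, where $\varepsilon\ge0$. Then the tasks of each processor always fit on it with length $1+\varepsilon$. Hence FD needs no migrations. For $\varepsilon>0$ it can run FA on each processor and inherits FA's reallocation bounds.

*Proof.* Let $\sigma=1+\varepsilon$ and $N=\lfloor c/\sigma\rfloor$. A new window and all windows overlapping it lie in an interval of length $3c$, so there are at most $pN$ of them, counting the new one. The chosen processor therefore has at most $N-1$ of the others.

It follows that no processor ever has $N+1$ pairwise overlapping windows. Its sorted window starts thus satisfy $r_{j+N}\ge r_j+c\ge r_j+N\sigma$, and Spacing (Theorem 1) applies. ⋄

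## 8 Variable window length

From now on $P\ge p$ is arbitrary. We develop the adversary's tools, prove the lower bounds, and finish with the allocator.

### 8.1 Preliminaries

The following counting criterion is standard, and is used in both [2] and [7].

**Theorem 5 (Counting).** Take a real $\sigma>0$ and an integer $q\ge1$. Suppose that all windows have the form $[a,a+1]2^k\sigma$ with integers $a$ and $k\ge0$, and that each such interval contains at most $q2^k$ windows. Then the tasks fit on $q$ processors with length $\sigma$.

*Proof.* Allocate the tasks in order of increasing window length, to slots of the form $[a,a+1]\sigma$. Any earlier task occupying a slot in the current window has its whole window there. Hence fewer than $q2^k$ of the $q2^k$ available slots are occupied. ⋄

**Definition 6 (Game).** A **cell** is an interval $u=[a,a+1]2^k\gamma$ with integers $a$ and $k\ge0$, and its **size** is $|u|=2^k$. Overlapping cells are nested. A task is **in** $u$ iff its window lies within $u$.

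The adversary inserts and deletes tasks whose windows are cells. The opponent permanently assigns each inserted task to one of $P$ processors. The opponent **loses**, and the game ends, as soon as some processor has more than $\gamma|u|$ tasks in some cell $u$. A set of tasks is **legal** iff at most $p|u|$ of them are in each cell $u$.

By Counting (Theorem 5), a legal set is $\gamma$-underallocated. So no migration-free allocator exists if the adversary can force a loss while keeping the instance legal. In describing the adversary, we always assume that the opponent has not yet lost.

Each lower bound will fix a dyadic rational $\mu\in(0,p)$ and a partition of the processors into $K$ **colours**, each containing at most $\mu/\gamma$ processors. A task has the colour of its processor. Until the opponent loses,
$$\text{at most }\mu|u|\text{ tasks of any one colour are in any cell }u. \tag{1}$$
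We also fix a positive integer $b$ with
$$2^b\ge Kp/(p-\mu). \tag{2}$$

**Definition 7 (Tiling).** A **tile** consists of a cell $v$, a colour, and a set of current tasks of that colour. It is declared to be one of two kinds:

- A **flat** tile has exactly $\mu|v|$ tasks, all with windows containing $v$.
- A **peak** has all its tasks in $v$.

A **tiling of $u$** is a set of tiles with non-overlapping cells and disjoint task sets, such that all their cells and windows lie within $u$. Its **waste** is the fraction of $u$ not covered by its cells.

**Lemma 8 (Tiling's properties).** At most $\mu|w|$ tasks of a tiling are in any cell $w$.

*Proof.* If a task of the tile on $v$ is in $w$, then $v$ overlaps $w$. If some tile's cell strictly contains $w$, it is the only one overlapping $w$, and (1) applies. Otherwise all the relevant cells $v$ lie within $w$, and each of their tiles has at most $\mu|v|$ tasks, by definition or by (1). ⋄

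**Definition 9 (Strategy).** A **strategy of depth $d$ and waste $\eta$** is a procedure for the adversary. It can be started at any point of the game on any cell $u$ for which $2^{-d}|u|$ and $\mu2^{-d}|u|$ are integers, and it satisfies the following:

1. The number of its operations has a bound independent of the opponent. It deletes only tasks that it inserted.
2. Its windows are cells within $u$ of size at least $2^{b-d}|u|$.
3. Its own tasks are legal after every operation, including one on which the opponent loses.
4. If it finishes, its surviving tasks are exactly those of a tiling of $u$, which it returns. This tiling has waste at most $\eta$, and its cells have size at least $2^{-d}|u|$.

A strategy of depth $d$ also has every larger depth. The cells of size $2^{-d}|u|$ within $u$ are called its **small cells**. They are at least $2^b$ times shorter than its windows, so the adversary can work at full load in one small cell while adding little to the load of those windows.

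**Lemma 10 (Nesting).** Run a strategy on $u$. Then run further strategies one after another on distinct small cells, with any deletions between runs. Suppose that at the start of each further run, the survivors of all finished runs belong to a union of $j$ tilings, where $j\mu+p2^{-b}\le p$. Then the tasks of all the runs together are always legal.

*Proof.* Deletions preserve legality. So consider a moment during the run on a small cell $x$, and take any cell $w$.

If $|w|<2^b|x|$, no task of the first run is in $w$. The tasks of each further run are legal and confined to that run's small cell. Since $w$ either lies within a cell of size $|x|$ or is a union of such cells, at most $p|w|$ tasks are in $w$.

If $|w|\ge2^b|x|$, the finished runs contribute at most $j\mu|w|$ tasks by Lemma 8. The current run contributes at most $p|x|\le p2^{-b}|w|$. ⋄

**Procedure 11 (Fill and Repeat).**

- **Fill, on cell $u$:**
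  - Insert $p|u|$ tasks with window $u$.
  - Select $2^b$ disjoint bundles, each consisting of $z=\mu2^{-b}|u|$ of these tasks of one colour.
  - Delete the other new tasks.
  - Return $2^b$ flat tiles, giving one bundle to each cell of size $2^{-b}|u|$ within $u$.
- **Repeat(strategy $A$, integer $r\ge1$), on cell $u$:**
  - Run $A$ on $u$.
  - If $r>1$, run Repeat$(A,r-1)$ on each small cell of $A$ that its tiling leaves uncovered.
  - Return the union of the tilings obtained.

**Lemma 12 (Fill's and Repeat's properties).** Fill is a strategy of depth $b$ and waste $0$. If $A$ has depth $d$ and waste $\eta$, then Repeat$(A,r)$ is a strategy of depth $rd$ and waste $\eta^r$, and each of its tiles was returned by a run of $A$.

*Proof.* Splitting every colour into bundles of size $z$ leaves fewer than $Kz$ tasks over, and $Kz\le(p-\mu)|u|$ by (2). So at least $\mu|u|=2^bz$ tasks lie in complete bundles. The other conditions on Fill are immediate.

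For Repeat, use induction on $r$. The uncovered part of $u$ is a union of small cells. The tilings obtained there do not overlap each other or the first tiling, so the survivors of finished runs always form a single tiling. By (2), Nesting (Lemma 10) applies with $j=1$. The depths add and the wastes multiply. ⋄

### 8.2 Exact threshold for arbitrary windows

**Theorem 13 (Migration Requirement).** Take any $P\ge p$ and $\gamma\ge1$. There is a migration-free allocator for arbitrary windows iff $\gamma\ge p$.

*Proof.* Suppose that $\gamma\ge p$. Take a schedule on $p$ processors with task length $p$, and sort its start times as $r_1\le r_2\le\cdots$. Among any $p+1$ consecutive tasks, two share a processor, so $r_{j+p}\ge r_j+p$. By Spacing (Theorem 1), the unit tasks fit on one processor. The allocator can therefore put every task there and recompute the schedule as needed.

Now suppose that $\gamma<p$. Give each processor its own colour from $[1..P]$, choose a dyadic rational $\mu\in(\gamma,p)$, and let $\eta=\frac12(1-\gamma/\mu)$. We claim that for each $k\in[0..P]$ there is a strategy $A_k$ of waste $\eta$ that returns only flat tiles with colours greater than $k$.

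For $A_0$ take Fill. Given $A_k$ with $k<P$, let $B$ run $A_k$ on $u$ and then discard all tiles of colour $k+1$, deleting their tasks. These tasks are all in $u$ and on one processor, so there are at most $\gamma|u|$ of them. The discarded cells therefore have total size at most $(\gamma/\mu)|u|$, and $B$ has waste
$$\eta+\gamma/\mu=1-\eta .$$
Take $A_{k+1}=\text{Repeat}(B,r)$, where $(1-\eta)^r\le\eta$. This proves the claim.

Start $A_P$ on a sufficiently large cell from the empty instance. It cannot finish, since its tiling would be nonempty and yet have no available colour. Hence the opponent loses. ⋄

*Remark.* Any $\gamma<p$ can be raised to a dyadic rational below $p$, and a large starting cell then makes all window endpoints integers. So the theorem also holds in the integer model of [2]. Together with Theorem 2, it shows that for $P=p=2$ the threshold is exactly $2$ even for fixed-length windows.

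### 8.3 Lower bound for bounded window ratio

We now use peaks to reduce the depth. We allow a strategy to fail to avoid a set of colours, provided that wherever it fails it exhibits a heavily loaded colour from that set.

**Theorem 14 (Ratio Lower Bound).** There is an absolute constant $C$ with the following property. If $1\le\gamma\le p/4$ and
$$\log\log\Delta\ge C\sqrt{\kappa\log(2\kappa)},$$
then there is no migration-free allocator for ratio $\Delta$. This holds even if at most $p\Delta$ tasks are present at any time.

*Proof.*

**Parameters.** Let $\mu=p/4$ and $g=\lfloor p/(4\gamma)\rfloor\ge p/(8\gamma)$. Divide the processors into $K=\lceil P/g\rceil$ colours of at most $g$ processors each, so that $4\le K\le8\kappa+1$. Let $b=\lceil\log(2K)\rceil$. Then (2) holds, and also
$$2\mu+p2^{-b}\le p. \tag{3}$$
Finally let $q=\lceil\sqrt{K/\log K}\,\rceil$ and $H=8q$.

For a set $F$ of colours and an integer $h\ge0$, call a tile on $v$ **$(F,h)$-good** iff one of the following holds:

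- It is flat and its colour is outside $F$.
- It is a peak with colour in $F$ and at least $h\mu|v|/H$ tasks.

Write $G(k,h,d,\eta)$ for the following statement: for every $F$ of at most $k$ colours, some strategy of depth $d$ and waste $\eta$ returns only $(F,h)$-good tiles.

We have two rules. The first is Lemma 12. The second, for $k,h\ge1$, is Boost's properties (Lemma 14.2 below).
$$G(k,h,d,\eta)\ \Rightarrow\ G(k,h,rd,\eta^r). \tag{4}$$
$$G(k,h-1,d_1,\eta_1)\ \wedge\ G(k-1,h,d_2,\eta_2)\ \Rightarrow\ G\big(k,h,d_1+d_2,\eta_1+\eta_2+\tfrac1H\big). \tag{5}$$

**Induction.** Let $D(j,h)=b\,4^jH^{2h}$. We prove $G(jq,h,D(j,h),\frac14)$ for all $j,h\ge0$, by induction on $j+h$.

If $F$ is empty, use Fill. If $F$ is nonempty and $h=0$, do nothing and return $u$ as a peak with no tasks and any colour in $F$. This settles the cases $j=0$ and $h=0$.

Let $j,h\ge1$. The induction hypothesis and (4) with $r=H$ give
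$$G\big(k,\,h-1,\,H\cdot D(j,h-1),\,\tfrac1H\big)\quad\text{for all }k\le jq .$$
Start from $G((j-1)q,h,D(j-1,h),\frac14)$ and apply (5) $q$ times. Each application adds $2/H$ to the waste, so we obtain
$$G\big(jq,\,h,\,D(j-1,h)+qH\cdot D(j,h-1),\,\tfrac12\big).$$
Now (4) with $r=2$ restores waste $\frac14$, at depth
$$2D(j-1,h)+2qH\cdot D(j,h-1)=\big(\tfrac12+\tfrac14\big)D(j,h)\le D(j,h).$$

**Conclusion.** Let $F$ contain all the colours, and let $h=H+1$. No flat tile is $(F,h)$-good, and by (1) no peak is either. The corresponding strategy therefore cannot finish, and the opponent loses. Its depth $d=D(\lceil K/q\rceil,H+1)$ satisfies
$$\log d=\log b+2\lceil K/q\rceil+2(H+1)\log H=O\big(\sqrt{K\log K}\big).$$
Start it from the empty instance on a cell of size $2^{d+2}$. Its window lengths lie in $[\gamma,2^{d+2}\gamma]$, and by legality at most $p2^{d+2}$ tasks are present. For sufficiently large $C$, the hypothesis gives $2^{d+2}\le\Delta$. ⋄

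**Subroutine 14.1 (Boost).**

*Dependencies.* Strategies $A_F$ witnessing $G(k,h-1,d_1,\eta_1)$, and strategies $B_{F'}$ witnessing $G(k-1,h,d_2,\eta_2)$.

*Implementation.*

- **Boost(set $F$ of at most $k$ colours), on cell $u$:**
  - Run $A_F$ on $u$, and let $T$ be its tiling.
  - For each peak returned by that run, with cell $v$ and colour $i$:
    - Run $B_{F\setminus\{i\}}$ on each cell of size $2^{-d_1}|u|$ within $v$, one after another.
    - Let $U$ be the union of these tilings, and let $Z$ be its flat tiles of colour $i$.
    - If the cells of $Z$ have total size at least $|v|/H$:
      - Add the tasks of $Z$ to the peak, and delete all other tasks of $U$.
    - Otherwise:
      - Delete the tasks of $Z$ and of the peak, and replace the peak in $T$ by $U\setminus Z$.
  - Return $T$.

**Lemma 14.2 (Boost's properties).** Boost$(F)$ is a strategy of depth $d_1+d_2$ and waste $\eta_1+\eta_2+1/H$, and it returns only $(F,h)$-good tiles.

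*Proof.* All tasks of $U$ are in $v$, so $T$ remains a tiling in both branches. At the start of each inner run, the survivors belong to $T$ or to the part of $U$ built so far. By (3), Nesting (Lemma 10) applies with $j=2$ and gives legality. The bounds on window and cell sizes follow from those of the two strategies.

The flat tiles returned by $A_F$ are already $(F,h)$-good. Consider one of its peaks, whose colour $i$ lies in $F$.

In the first branch, the peak had at least $(h-1)\mu|v|/H$ tasks and gains at least $\mu|v|/H$ more of colour $i$. It becomes $(F,h)$-good, and $v$ stays covered.

In the second branch, every flat tile of $U\setminus Z$ has a colour that is outside $F\setminus\{i\}$ and different from $i$. Every peak of $U$ is $(F\setminus\{i\},h)$-good. Hence all the new tiles are $(F,h)$-good. They leave at most a fraction $\eta_2+1/H$ of $v$ uncovered.

Summing over the peaks gives the bound on the waste. ⋄

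The adversaries above react to the allocator, but they can be made oblivious by guessing.

**Theorem 15 (Migration Rate).** Suppose that $\gamma<p$. There are an integer $M$, depending only on $p,P,\gamma$, and a random $\gamma$-underallocated sequence, generated independently of the allocator, with the following property. Every allocator, even a randomized one, makes at least $P^{-M}\lfloor N/M\rfloor$ migrations in expectation during the first $N$ operations. Under the hypotheses of Theorem 14, the sequence can also obey that theorem's bounds on the window ratio and the number of tasks.

*Proof.* In each round, play the winning strategy against an imaginary opponent that picks processors independently and uniformly. When that opponent loses, delete all tasks. A round has at most $M$ operations for some $M$.

Each imaginary choice is independent of the processor on which the real allocator first places that task. So with probability at least $P^{-M}$ the two agree throughout a given round. In that event the real allocator must migrate a task during the round, or its schedule would be invalid. ⋄

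### 8.4 Migration-free variable-window allocator

We use two known results.

- **Alignment** ([7], Align's properties). For every aligned $X$, all intervals $w$ with $\operatorname{align}(w)\subseteq X$ lie in one interval of length $4\operatorname{span}(X)$.
- **One processor** ([2], Lemma 9). There are a constant $\gamma_0$ and a single-processor allocator for aligned integer windows that makes $O(\log^*n)$ reallocations per operation, provided that its tasks always fit with length $\gamma_0$.

It remains to choose processors so that each has low density in every aligned interval. Short windows cause rounding problems, so they get processors of their own.

**Algorithm 16 (VD).**

*Parameters.* The range $[c,c\Delta]$ of window lengths, and a power of two $\sigma\ge1$.

*Initialization.*

- Set $L=\lceil\log(\log\Delta+4)\rceil$.
- Call a window **short** iff its length is less than $16\sigma$, and **long** otherwise.
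- Reserve $R=\lfloor48\sigma p/\gamma\rfloor$ processors for short windows.
- Set $c'=\max(c,16\sigma)$, and let $c_0$ be the least power of two exceeding $c'/4$.
- Say that an aligned interval has **level** $\ell$ iff its length is $2^{\ell-1}c_0$.

*Implementation.*

- **density(unreserved processor $i$, aligned interval $X$):**
  - Return the number of tasks on $i$ whose aligned windows lie within $X$, divided by $\operatorname{span}(X)$.
- **Insert(task $t$, window $w$):**
  - If $w$ is short:
    - Choose a reserved processor with no window overlapping $w$, and put $t$ at the start of $w$.
  - Otherwise:
    - Let $\ell$ be the level of $\operatorname{align}(w)$, which we also call the level of $t$.
    - For each $s\in[0..L-1]$, let $X_s$ be the aligned interval of level $2^s\lceil\ell/2^s\rceil$ containing $\operatorname{align}(w)$.
    - Choose an unreserved processor $i$ minimizing $\sum_s\operatorname{density}(i,X_s)$.
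    - Insert $t$ with window $\operatorname{align}(w)$ into the allocator of processor $i$.
- **Delete(task $t$):**
  - Delete $t$ from its processor.

**Theorem 17 (VD's properties).** Suppose that the sequence is $\gamma$-underallocated, that its window lengths lie in $[c,c\Delta]$, and that $\kappa\ge24\sigma L^2$. Then the following hold:

1. Every task with a short window finds a reserved processor.
2. The aligned tasks on each unreserved processor always fit on it with length $\sigma$.

Taking $\sigma=1$, surplus $24L^2$ suffices to avoid migrations. Taking a constant $\sigma\ge\gamma_0$, surplus $O(L^2)$ suffices to avoid them with $O(\log^*n)$ reallocations per operation.

*Proof.*

**Short windows.** Since $L\ge2$, we have $R\le48\sigma P/\kappa\le P/2$. A new short window and all short windows overlapping it lie in an interval of length $48\sigma$. So there are at most $R$ of them, counting the new one, and some reserved processor has none of the others.

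**One insertion.** A long window has length in $[c',c'\Delta]$. Its level therefore satisfies $1\le\ell<\log\Delta+3\le2^L-1$. Also $c_0\ge8\sigma$. By Alignment, every aligned $X$ satisfies
$$\sum_i\operatorname{density}(i,X)\le4p/\gamma. \tag{6}$$
At least $P/2$ processors are unreserved, so the minimum found by Insert is at most $8L/\kappa$. Just after the insertion, the chosen processor therefore has at most
$$(8L/\kappa)\operatorname{span}(X_s)+1 \tag{7}$$
aligned windows within $X_s$, for each $s$.

**One band of levels.** Take $s\in[0..L-1]$, a positive multiple $m$ of $2^s$, an aligned interval $X$ of level $m$, and an unreserved processor $i$. At any moment, consider the tasks on $i$ whose aligned windows lie within $X$ and whose levels lie in $(m-2^s,m]$.

If there are any, take the one inserted last. Its interval $X_s$ was $X$, and all the others were on $i$ when it was inserted. By (7), there are at most $(8L/\kappa)\operatorname{span}(X)+1$ such tasks.

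**All levels.** Take an aligned interval $Y$ of level $a\in[1..2^L-1]$. Write $a=2^{s_1}+\dots+2^{s_k}$ with $L>s_1>\dots>s_k\ge0$, and let $m_j=2^{s_1}+\dots+2^{s_j}$. Then $2^{s_j}$ divides $m_j$, and the bands $(m_j-2^{s_j},m_j]$ partition $(0,a]$.

For each $j$, split $Y$ into aligned intervals of level $m_j$ and apply the band bound to each of them. Since $k\le L$ and the $m_j$ are distinct positive integers,
$$\operatorname{density}(i,Y)\le\sum_{j=1}^k\Big(\frac{8L}\kappa+\frac1{2^{m_j-1}c_0}\Big)\le\frac{8L^2}\kappa+\frac2{c_0}\le\frac1{3\sigma}+\frac1{4\sigma}<\frac1\sigma .$$

The same bound holds for longer aligned intervals, because they split into intervals of level $2^L-1$ and no task has a higher level. Intervals below level $1$ contain no aligned windows. Counting (Theorem 5) now gives the second property. ⋄

*Remark.* Suppose instead that the windows are arbitrary and that a bound $n$ on the number of tasks present is known. Take $c=\gamma$ and $\Delta=\max(1,n/p)$, and trim every window longer than $c'\Delta$ to that length before aligning it. Only (6) needs checking again. If $X$ contains the aligned version of a trimmed window, then $\operatorname{span}(X)>\gamma n/(4p)$, which gives (6) directly. Otherwise the original argument applies.

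**Theorem 18 (Trade-off).** Take $\Delta\ge16$ and let $\lambda=\log\log\Delta$. Migration-free allocators for ratio $\Delta$ satisfy the following, with absolute implied constants:

1. For $P=p$, the threshold value of $\gamma$ is $\Omega(\min(p,\lambda^2/\log\lambda))$ and $O(\min(p,\lambda^2))$.
2. For $\gamma=1$ and $p\ge4$, the least sufficient $P$ is $\Omega(p\lambda^2/\log\lambda)$ and $O(p\lambda^2)$.

The same holds for arbitrary windows if the allocator is instead promised at most $p\Delta$ tasks at any time.

*Proof.* The upper bounds follow from Theorems 13 and 17 and the preceding remark.

For a constant $a\le\frac12$, any $\kappa\in[1,a\lambda^2/\log\lambda]$ satisfies $\kappa\log(2\kappa)\le2a\lambda^2$. If $a$ is small enough, Theorem 14 excludes every such $\kappa$ whenever $\gamma\le p/4$. So a migration-free allocator needs $\gamma>p/4$ or $\kappa>a\lambda^2/\log\lambda$. This gives both lower bounds. ⋄

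## 9 Open questions

Firstly, which side of Theorem 18 is tight? The missing factor arises because each step in $h$ multiplies the adversary's depth by a power of $H$. A constant multiplier would match VD.

Secondly, what is the least amortized number of migrations per operation for arbitrary windows, as a function of $\gamma$ and uniformly in $p$? For large constant $\gamma$ it is positive by Theorem 15 and at most $1$ by [2], and these bounds are far apart.

Thirdly, what is the exact threshold for fixed-length windows when $P=p\ge3$? For even $p$ we have confined it to $[2,3]$.
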